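# Renegotiation-Proof Cheap Talk When the Truth Never Comes Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed Sender repeatedly advises a Receiver on independent problems with quadratic losses. We ask what weakly renegotiation-proof public equilibria achieve when the state is never verified. Let the prior and the bias be smooth, and let feedback be absent or noisy, meaning that log-likelihoods are Lipschitz in the state. If the scale $b$ of the bias is small, every such equilibrium, at every discount factor, is worse for both players than always doing what the Sender wants. If the bias points outward at an end of the state space, the Receiver's least loss is asymptotic to $Cb^{3/2}$, with an explicit $C$ that does not depend on the feedback. Otherwise it is at least of order $b$. In contrast, a large constant bias lets patient players approach efficiency. With a uniform prior, constant bias and no feedback, efficiency is out of reach below a threshold $b^*\in(0.235,0.236)$. It can be approached for all $b\ge1/4$, and for all $b\ge b^*$ with public randomization. A more biased Sender can make the Receiver strictly better off.

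## 1 Introduction

A minister who follows an official's advice seldom learns what the official knew. He sees how the policy turned out, but a poor outcome may be bad luck, and he never sees the outcomes of the policies he rejected. He can reward or punish advice only on the basis of what was said and of inconclusive evidence. Since the two keep talking, they can also agree to abandon any punishment that hurts them both.

Kivinen and Kuzmics (2025), henceforth KK, study the second of these difficulties. They apply the weak renegotiation-proofness (WRP) of Farrell and Maskin (1989) to repeated cheap talk. The Receiver cannot come close to his first best. In the uniform-quadratic game of Crawford and Sobel (1982), however, efficient WRP equilibria exist at every bias, and the Receiver's best payoff among them falls as the bias grows. KK assume that strategies, or at least states, are observed after each period.

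We ask whether renegotiation-proof advice needs the truth to come out. With quadratic losses, the answer is that it does when interests are close, and does not when they are far apart.

Our main result (Theorem 1) covers smooth priors, smooth state-dependent biases, and feedback whose log-likelihood is Lipschitz in the state. When the bias is small, no WRP equilibrium is efficient, however patient the players are. For a constant bias $b$ and a prior density $f$ on $[0,1]$, the Receiver's least loss is asymptotic to
$$\frac{b^{3/2}}{3\sqrt{f(1)}}.$$
Simply taking the Sender's favorite action would cost him only $b^2$. The precision of the feedback does not appear in the formula.

Two constraints produce this result. First, the Receiver can be punished only by withholding information, which costs the Sender about as much as it costs him. So the Sender cannot be appreciably better off than the Receiver. Second, at the Sender's worst continuation equilibrium she can only be rewarded for her reports, so she collects an information rent. Renegotiation-proofness makes this the Receiver's best continuation equilibrium. The players therefore need a decision rule that is good for the Receiver and leaves the Sender no better off than him, *rent included*.

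Shifting actions toward the Receiver's ideal moves payoffs by order $b^2$, but it creates a rent of order $b$. The cheapest alternative is to cap the action. A cap that binds in the top $h$ states costs the Sender about $f(1)h^3/3$, and it costs the Receiver about $b^2-bf(1)h^2$ more than that. So $h$ must be at least about $\sqrt{b/f(1)}$, which gives the formula.

We then study constant biases that are not small. For any smooth prior, a large bias restores efficiency, even with no feedback (Proposition 1). For the uniform prior without feedback we find the threshold and, with public randomization, the best equilibrium payoff below it (Proposition 2). Efficiency can be approached whenever $b\ge1/4$, which is the range where one-shot communication is uninformative. The Receiver is strictly better off with a Sender of bias $0.25$ than with one of bias $0.184$. Finally, for a small constant bias, conclusive audits restore efficiency however rare they are (Proposition 3).

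Section 2 sets up the model and the tools. Section 3 states the main result, Section 4 contains the applications, Section 5 discusses monitoring and delegation, and Section 6 concludes. Longer proofs are in the Appendix.

### 1.1 Related literature

The closest paper is KK. The inequality $v_S\le v_R$ for constant bias is theirs, and our Lemma 1 adapts the extreme-point argument of Farrell and Maskin (1989). Evans and Maskin (1989) show that generic finite two-player games with perfect monitoring have efficient WRP equilibria. Theorem 1 shows that efficiency fails for a whole class of priors and biases once the state stays private. Goldlücke and Kranz (2013) study renegotiation when monetary transfers are available.

Repeated communication without feedback is studied by Renault, Solan and Vieille (2013), Margaria and Smolin (2018), Kuvalekar, Lipnowski and Ramos (2022), and Jain (2026). The first two papers show, for finite games, that patient players can often dispense with feedback. The third relates continuation values to money burning. Kolotilin and Li (2021) allow voluntary payments. These papers do not ask which payoffs survive WRP without transfers.

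Our equilibria use self-generation (Abreu, Pearce and Stacchetti 1990) and continuation payoffs that move along a smooth curve (Fudenberg, Levine and Maskin 1994). The Sender's punishment is a screening problem with limited liability. Krishna and Morgan (2008) solve such a problem with a different objective, and the rule in Proposition 2 has the same three-piece shape as their full-commitment contract. Our bounds use Lagrangian verification in the manner of Amador and Bagwell (2013). Che and Kartik (2009) show that disagreement can help a decision-maker by encouraging information acquisition. Here information is exogenous.

## 2 Model

### 2.1 The Stage Game

The state $\theta\in[0,1]$ has a positive $C^1$ density $f$ and variance $V$. The Sender (she) observes $\theta$ and sends $m\in[0,1]$. The Receiver (he) then chooses $a\in A$. Payoffs are
$$u_R=-(a-\theta)^2,\qquad u_S=-(a-p(\theta))^2,\qquad p(\theta)=\theta+b\beta(\theta).$$
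Here $b>0$, and $\beta$ is $C^2$ and not identically zero. We assume $p'>0$, which holds when $b$ is small. The set $A$ is a compact interval containing $[0,1]$ and $p([0,1])$. A *loss* is the negative of a payoff, and $\gg$ means strictly larger in both coordinates.

*Constant bias* means $\beta\equiv1$. The Pareto frontier then consists of the payoffs
$$v(c)=\big(-(b-c)^2,\,-c^2\big),\qquad 0\le c\le b,$$
generated by $a=\theta+c$. The Sender's payoff is listed first.

After the action, a public signal $s$ is drawn from a distribution $\pi(\cdot\mid\theta,a)$. The Receiver learns nothing else about the state or his payoff.

**Definition 1.** Feedback is *noisy* if there is $\gamma<\infty$ such that
$$\pi(Z\mid\theta,a)\le e^{\gamma|\theta-\theta'|}\,\pi(Z\mid\theta',a)$$
for all events $Z$ and all $\theta,\theta',a$. The case $\gamma=0$ is *no feedback*.

For example, $s$ may be the state or the Receiver's payoff plus Laplace or logistic noise of any positive scale.

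### 2.2 The Repeated Game

States are independent across periods. Payoffs are discounted by $\delta<1$ and normalized by $1-\delta$. Public histories record messages, actions and signals.

An *equilibrium* is a perfect public equilibrium in possibly mixed strategies. After every public history, the Sender's message is optimal in each state. The Receiver's action is optimal after each message, given beliefs consistent with Bayes' rule.

**Definition 2.** An equilibrium is *WRP* if no two of its start-of-period continuation payoffs satisfy $w\gg w'$. We write $\mathcal W$ for the closure of the set of payoffs that are WRP equilibrium payoffs for all $\delta$ sufficiently close to one.

*Public randomization* means a public draw at the start of each period, with continuation payoffs evaluated before the draw. Our negative results hold with or without it. Our positive results use it only where stated.

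### 2.3 Weak Renegotiation-Proof Equilibrium

Continuation payoffs act on the Sender like transfers. A *scheme* is a stage strategy profile together with a bounded transfer $t(m,a,s)$, such that the Sender's strategy maximizes the expectation of $u_S+t$ in every state. Let $U(\theta)$ be that maximum. Let $u=(u_S,u_R)$ denote the scheme's expected payoffs without transfers, and put $\ell=-u_R$. Define
$$B(\kappa)=\inf\{EU+\kappa\ell:\ \text{schemes with }t\ge0\},\qquad q=(\min p')^2 .$$

**Lemma 1.** *For every $\delta$, every WRP payoff $v$ satisfies $v_S\le qv_R$ and $v_S-\kappa v_R\ge B(\kappa)$ for all $\kappa\ge0$. Hence*
$$-v_R\ge \frac{B(\kappa)}{\kappa-q}\qquad\text{for all }\kappa>q. \tag{1}$$

The next lemma bounds $B$ from below. Given a scheme, let $y(\theta)=p(\theta)-E[a\mid\theta]$ and $T(\theta)=E[t\mid\theta]$.

**Lemma 2.** *Let feedback be noisy. Let $H$ be Lipschitz on $[0,1]$ with $H(0)=H(1)=0$, and put*
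$$\nu=1-H'/f,\qquad G=\kappa b\beta-Hp'/f .$$
*If $\gamma|H|/f\le\nu<\kappa$ almost everywhere, then*
$$B(\kappa)\ge\kappa b^2E\beta^2-E\Big[\frac{G^2}{\kappa-\nu}\Big].$$
*If $\gamma=0$, a scheme with $t\ge0$ whose action is a function of the state attains this bound whenever $\nu T=0$ and $(\kappa-\nu)y=G$ almost everywhere.*

We turn to sufficient conditions. When the Receiver uses a pure action rule $a(m)$, we write transfers as $t(m,s)$. His gain from deviating after $m$ is $g(m)=(a(m)-E[\theta\mid m])^2$. His loss when he best responds is $D=E\operatorname{Var}(\theta\mid m)=\ell-Eg$. Unused messages are treated as copies of a used one.

**Lemma 3.** *A payoff $v$ is WRP for all $\delta$ close to one if both of the following hold.*

**(S)** *There are truthful schemes $(a_\lambda,t_\lambda)$, $\lambda\in[0,2]$, with pure action rules, continuous in $\lambda$ in the sup norm, whose payoffs $u^\lambda$ satisfy*
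$$u^0_R\le v_R<u^1_R,\qquad u^2\gg v .$$
*For $\lambda\le1$ they also satisfy $t_\lambda\ge0$ and $u_S^\lambda+Et_\lambda<v_S$. These transfers may depend on $s$ only if $\pi$ does not depend on $a$.*

**(R)** *There are $K>0$ and a scheme with a pure action rule such that $-Kt(m,s)\ge g(m)$ for all $m,s$, and*
$$v=(u_S+Et,\ u_R-K\,Et).$$
*With public randomization, a lottery over such schemes with a common $K$ may be used.*

The equilibria we construct have no two distinct continuation payoffs that are even weakly ranked. Our results therefore hold under either reading of Pareto dominance.

Call a truthful scheme *simple* if $a(m)$ is continuous and nondecreasing and $t=t(m)\ge0$ is continuous and nonincreasing. Its *truncation* at $z$ has action $a(\min\{m,z\})$ and transfer $t(\min\{m,z\})-t(z)$.

**Lemma 4.** *Condition (S) holds if $v_R\ge-V$, some simple scheme has $u\gg v$, and some simple scheme has $u_R>v_R$ and $EU<v_S$. Condition (R) holds if some scheme with $t=0$, a pure action rule and constant $g$ has $u_S>v_S$ and $D>-v_R$. Also, (R) implies $v_R\ge-V$.*

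*Proof.* Truncations of a simple scheme are simple. Types below $z$ only lose options, and by single crossing types above $z$ prefer message $z$ to lower messages. Truncation weakly lowers $U$. Truncation at $0$ gives a constant action, and hence $u_R\le-V$.

For $\lambda\le1$, use the truncation at $\lambda$ of the second scheme. On $[1,2]$, truncate back to a constant action, move that constant, and then undo the truncation of the first scheme. This gives (S).

For (R), take the constant transfer $t=v_S-u_S$ and $K=(v_R-u_R)/(u_S-v_S)$. Then $-Kt=v_R+D+g>g$. Finally, (R) gives $v_R\ge u_R+Eg=-D\ge-V$. ∎

## 3 Main Result

The bias points *outward* at $0$ if $\beta(0)<0$, and at $1$ if $\beta(1)>0$. Define
$$\beta_0=\max\{-\beta(0),0\},\qquad \beta_1=\max\{\beta(1),0\},$$
$$\Sigma=f(0)\beta_0^3+f(1)\beta_1^3,\qquad Q=E\beta^2 .$$
Always taking the Sender's ideal action yields $(0,-b^2Q)$. Let $L(b)$ be the infimum of the Receiver's loss over all discount factors and all WRP equilibria.

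**Theorem 1.** *Fix $f$, $\beta$ and $\gamma$, and let feedback be noisy with constant $\gamma$. For all sufficiently small $b$ and every $\delta$, every WRP payoff satisfies $v\ll(0,-b^2Q)$. Moreover:*

1. *If $\Sigma>0$, then as $b\to0$,*
$$L(b)=(1+o(1))\,\frac{(bQ)^{3/2}}{3\sqrt\Sigma}.$$
*Sufficiently patient players attain this asymptotic loss in equilibria that ignore the signal and use no public randomization.*

2. *If $\Sigma=0$, there is $c>0$ such that $L(b)\ge cb$ for all small $b$.*

The proof is in the Appendix. For the lower bound we choose $H$ in Lemma 2 so that $G$ vanishes away from the ends of the state space. Because $H$ is of order $b$, feedback enters only through a constraint that is slack.

For the upper bound, the Sender is punished by delegation to an interval. The interval is shortened, at each end where her bias points outward, by an amount of order $\sqrt b$. The Receiver is punished by coarse advice: the Sender chooses from a finite menu designed for her.

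Part 2 covers a Sender who prefers more moderate actions than the Receiver in both extreme states. Restricting extreme actions is then of no help, and the Receiver's loss is of a larger order still.

## 4 Applications

In this section the bias is constant. Let $a(\cdot)$ be continuous, piecewise linear and nondecreasing, with $a(\theta)\le\theta+b$. Give it the transfer
$$t(m)=\int_m^1 2\big(\theta+b-a(\theta)\big)a'(\theta)\,d\theta. \tag{2}$$
The derivative of type $\theta$'s payoff in $m$ is then $2a'(m)(\theta-m)$, so the scheme is simple. In particular, each $v(c)$ is the payoff of a simple scheme.

### 4.1 Large Bias

Let $c_0$ be the unique positive solution of $c^2=E(\theta-E\theta-c)_+^2$. It satisfies $c_0<\sqrt V\le1/2$. This equation also appears in KK's analysis of a Sender with state-independent preferences.

**Proposition 1.** *Let the bias be constant with $b>c_0+\sqrt V$; for example, $b\ge1$. Under any feedback, $\mathcal W$ contains the efficient payoff $v(c)$ for every $c$ with $c_0\le c\le\min\{\sqrt V,\,b-\sqrt V\}$.*

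*Proof.* Take $c$ in the interior of this range and $v=v(c)-(\eta,\eta)$, with $\eta>0$ small.

Put $x=E\theta+c_0$ and consider $a(m)=\min\{m,x\}$, with $t(m)=2b(x-m)_+$. Then $U(\theta)=-(\theta-x)_+^2+2b(x-\theta)-b^2$. Thus $u_R=-c_0^2>v_R$ and $EU=-(b-c_0)^2<v_S$.

Babbling followed by the action $E\theta+b$ has $u_S=-V>v_S$, $D=V>-v_R$ and $g=b^2$. Apply Lemmas 3 and 4, let $\eta\to0$, and take the closure. ∎

With a large bias, any reasonable compromise leaves the Sender far from her ideal. She is then willing to punish the Receiver with silence, provided he takes her favorite uninformed action.

### 4.2 The Uniform Prior

Let the prior be uniform and let there be no feedback. For a scheme, define
$$\Delta=EU+\ell=2bE(a-\theta)+Et-b^2 .$$
This is the Sender's advantage over the Receiver, including her rent. Let $\Lambda(b)$ be the infimum of $\ell$ over schemes with $t\ge0$ and $\Delta\le0$.

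**Proposition 2.** *Assume a uniform prior, constant bias and no feedback. There is $b^*\in(0.235,0.236)$ such that:*

1. *If $b<b^*$, then $\Lambda(b)>b^2/4$, and every WRP payoff at every $\delta$ satisfies $v_S\le v_R\le-\Lambda(b)$. Both players would strictly prefer the efficient payoff $v(b/2)$.*

2. *With public randomization, $\mathcal W$ contains an efficient payoff if and only if $b\ge b^*$. For $b<b^*$ it contains $(-\Lambda(b),-\Lambda(b))$, which is therefore the best WRP outcome for both players. The value $\Lambda(b)$ is attained by a rule of the form*
$$a(\theta)=\min\{\theta,z\}+\min\big\{\min\{\theta,z\}/\kappa,\ b\big\}. \tag{3}$$

3. *Without public randomization, $\mathcal W$ contains an efficient payoff for every $b\ge1/4$.*

4. *At $b=0.184$ the Receiver's loss exceeds $0.0146$ in every WRP equilibrium. At $b=0.25$, $\mathcal W$ contains a payoff at which his loss is $0.0144$.*

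Rule (3) compromises in low states, may follow the Sender in middle states, and is capped in high states. The threshold has an explicit description. It is the least $b$ for which some $x\in[0.6,1]$ and $d\in[0,b]$ satisfy
$$xd^2+(1-x)^3\le\tfrac34b^2,\qquad b(2x-1)-\tfrac23xd(x-d)\le b^2. \tag{4}$$

Part 4 reverses the comparative static in KK. Near the threshold, a given decision rule leaves a more biased Sender further behind the Receiver. This makes it easier for her to punish him credibly.

## 5 Discussion

### 5.1 Hard Evidence

An *audit* reveals the state with probability $\alpha>0$, independently of everything else, and otherwise reveals nothing. Such feedback is not noisy in the sense of Definition 1.

**Proposition 3.** *Let the bias be constant with $b<2\sqrt V$. Under audits with any $\alpha>0$, the efficient payoff $v(b/2)$ belongs to $\mathcal W$.*

So KK's efficiency result at small bias rests on evidence being conclusive, and not on its being frequent. The order of limits matters here. Proposition 3 fixes $\alpha$ before letting $\delta\to1$. Theorem 1 fixes $\gamma$ before letting $b\to0$, and its lower bounds are uniform in $\delta$.

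### 5.2 Relationship to Delegation

For a uniform prior and a small constant bias, the Receiver's least loss compares as follows.

| Arrangement | Loss as $b\to0$ |
|---|---|
| One-shot cheap talk (Crawford and Sobel 1982) | $\sim b/3$ |
| WRP with noisy or no feedback | $\sim b^{3/2}/3$ |
| Commitment to a delegation set (Holmström 1984) | $\sim b^2$ |
| WRP with audits | at most $b^2/4$ |

Without hard evidence, an arbitrarily long renegotiable relationship is worth less to the Receiver than the power to commit for a single period.

## 6 Conclusion

Renegotiation and unverifiable information interact in a way that works against closely aligned partners. The Sender must be willing to punish the Receiver, and she must earn a rent when she is punished herself. When her bias is small, both requirements can be met only by wasting information.

Our analysis is limited to quadratic losses and public strategies. Definition 1 excludes Gaussian noise, whose likelihood ratios are unbounded. We also leave open which biases in $[b^*,1/4)$ permit efficiency without public randomization.

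## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $W$ be the closure of the set of continuation payoffs. It is compact and contains no strictly ranked pair. Let $\underline w_i$ and $\overline w_i$ be the extremes of coordinate $i$ on $W$.

Among the points of $W$ with $w_S=\underline w_S$, take the one with the largest $w_R$. Any point with a larger $w_R$ would strictly dominate it. Hence $(\underline w_S,\overline w_R)\in W$, and symmetrically $(\overline w_S,\underline w_R)\in W$. Fix $\eta>0$ and put $\eta'=\eta/(1-\delta)$.

Take a history whose continuation payoff $w$ is within $\eta$ of $(\underline w_S,\overline w_R)$. Let $w'(m,a,s)$ be next period's continuation payoff. Current play with
$$t=\tfrac{\delta}{1-\delta}\,(w'_S-\underline w_S)\ge0$$
is a scheme. We have $w_S=(1-\delta)EU+\delta\underline w_S$ and $w_R\le-(1-\delta)\ell+\delta\overline w_R$. Therefore $EU\le v_S+\eta'$ and $\ell\le-v_R+\eta'$. Letting $\eta\to0$ gives $B(\kappa)\le v_S-\kappa v_R$.

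Now take a history with $w$ within $\eta$ of $(\overline w_S,\underline w_R)$. From $w_S\le(1-\delta)u_S+\delta\overline w_S$ we get $u_S\ge v_S-\eta'$. The Receiver can play $E[\theta\mid m]$, so $w_R\ge-(1-\delta)D+\delta\underline w_R$. This gives $-D\le v_R+\eta'$.

Since $|p(\theta)-p(\theta')|\ge\sqrt q\,|\theta-\theta'|$,
$$u_S\le-E\operatorname{Var}(p(\theta)\mid m)\le-qD .$$
Letting $\eta\to0$ gives $v_S\le qv_R$. With public randomization, condition on the draw and then average. ∎

### A.2 Proof of Lemma 2

Take a scheme with $t\ge0$, and let $\chi(\theta)=\operatorname{Var}(a\mid\theta)$. Then
$$U=T-y^2-\chi,\qquad \ell=E[(b\beta-y)^2+\chi].$$
The Sender's payoff from each message is Lipschitz in $\theta$, uniformly in the message. So $U$ is Lipschitz.

Type $\theta'$ can imitate type $\theta$. Since $t\ge0$ and feedback is noisy,
$$U(\theta')\ge-\big(E[a\mid\theta]-p(\theta')\big)^2-\chi(\theta)+e^{-\gamma|\theta'-\theta|}T(\theta),$$
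with equality at $\theta'=\theta$. Comparing one-sided derivatives gives $|U'+2p'y|\le\gamma T$ almost everywhere.

Integration by parts now yields
$$EU=E[\nu U]-\int_0^1HU'\ \ge\ E[\nu U]+\int_0^1\big(2Hp'y-\gamma|H|T\big).$$
Hence
$$EU+\kappa\ell\ge E\Big[\big(\nu-\gamma|H|/f\big)T+(\kappa-\nu)(\chi+y^2)-2Gy+\kappa b^2\beta^2\Big],$$
with equality if $\gamma=0$. Minimizing pointwise over $T\ge0$, $\chi\ge0$ and $y$ proves both claims. ∎

### A.3 Proof of Lemma 3

Choose $k\in(0,K)$ with $k(u^1_S-v_S)+u^1_R-v_R>0$. For $r>0$, choose a $C^2$ function $\phi$ with $\phi(0)=0$ and $-K\le\phi'\le-k$, such that
$$\phi'=-k\ \text{ on }(-\infty,-2r],\qquad \phi'=-K\ \text{ on }[-r,\infty).$$
We build an automaton with states $\xi\in[-3r,0]$, initial state $0$, and values $w(\xi)=v+(\xi,\phi(\xi))$. These values lie on a strictly decreasing curve.

Define
$$J(\xi,\lambda)=|\phi'(\xi)|\big(u^\lambda_S-w_S(\xi)\big)+u^\lambda_R-w_R(\xi).$$
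By (S), we can fix $r$ so small that:

- $J(\xi,0)<0<J(\xi,2)$ for all $\xi$;
- $J(\xi,1)>0$ for $\xi\le-2r$;
- $u_S^\lambda+Et_\lambda<w_S(\xi)$ for all $\xi$ and all $\lambda\le1$.

Put $\varepsilon=(1-\delta)/\delta$. Play with stage payoff $u$ and next state $\xi'$ delivers the value $w(\xi)$ if
$$Ew(\xi')=w(\xi)+\varepsilon\big(w(\xi)-u\big). \tag{5}$$
Any deviation by the Receiver leads to state $0$. Otherwise play is as follows.

*States $\xi<-r/2$.* The players use scheme $\lambda$ from (S), with
$$\xi'=\xi+\varepsilon\big(w_S(\xi)-u^\lambda_S-Et_\lambda+t_\lambda(m,s)\big).$$
The Sender's coordinate of (5) holds. The Receiver's coordinate holds if and only if
$$F(\xi,\lambda):=u^\lambda_R-w_R(\xi)+\frac{E\phi(\xi')-\phi(\xi)}{\varepsilon}=0 .$$
The function $F$ is continuous, and Taylor's theorem gives $F=J+O(\varepsilon)$ uniformly. So for small $\varepsilon$ it has a root in $\lambda$. Use the smallest root, which is a measurable function of $\xi$.

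If $\xi\le-2r$, this root is below $1$, so $\xi'\ge\xi$. In all cases $|\xi'-\xi|=O(\varepsilon)$. Thus $\xi'\in[-3r,-r/4]$ for small $\varepsilon$. A deviating Receiver loses at least $\delta Kr/4$ and gains at most $(1-\delta)(\operatorname{diam}A)^2$, so he obeys.

*States $\xi\ge-r/2$.* The players use the scheme from (R), with
$$\xi'=\xi+\varepsilon\big(\xi+t(m,s)\big).$$
Since $t\le0$, we have $\xi'\in[-r,0]$ for small $\varepsilon$. On this interval $\phi(\xi)=-K\xi$, so (5) follows from the formula for $v$ in (R). Also $\phi(\xi')\ge-\varepsilon Kt(m,s)\ge\varepsilon g(m)$, so the Receiver obeys.

In every state, $\delta w_S(\xi')$ equals a constant plus $(1-\delta)$ times the scheme's transfer. So the Sender's prescribed messages are optimal. By (5) and boundedness, $w(\xi)$ is the actual continuation payoff. The one-shot deviation principle completes the proof. ∎

### A.4 Proof of Theorem 1

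When $\Sigma>0$, put
$$h=\sqrt{bQ/\Sigma},\qquad \ell^*=\frac{\Sigma h^3}{3}=\frac{bQh}{3}=\frac{(bQ)^{3/2}}{3\sqrt\Sigma}.$$

**Lower bounds.** Define a continuous function $\psi:[0,1]\to[0,1]$ as follows. At each endpoint $j\in\{0,1\}$ with $\beta(j)\ne0$, it equals $1$ and falls linearly to $0$ over an adjacent interval. That interval has length $h\beta_j$ if the bias points outward at $j$, and length $2b|\beta(j)|$ if it points inward. Elsewhere $\psi=0$.

Set $H=\kappa b(1-\psi)\beta f/p'$, which vanishes at both endpoints. Then
$$G=\kappa b\beta\psi,\qquad \nu=1+\kappa b\beta\psi'/p'+O(b).$$
For $\kappa\le2$, the last term is at most $C_0b$ in absolute value, with $C_0$ independent of $\kappa$. Also $H=O(b)$ and $q=1+O(b)$.

Suppose $\Sigma>0$, and take $\kappa=1+2b/h$. Note that $b/h$ is of order $\sqrt b$.

- On an outward interval, $\nu=1+(b/h)(1+o(1))$, so $\kappa-\nu=(b/h)(1+o(1))$.
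- On an inward interval, $\nu=\frac12+o(1)$.
- Elsewhere, $\nu=1+O(b)<\kappa$ and $G=0$.

So Lemma 2 applies for small $b$. Inward intervals contribute $O(b^3)$ to $E[G^2/(\kappa-\nu)]$. Outward intervals contribute
$$(1+o(1))\sum_j f(j)\,b^2\beta_j^2\cdot\frac{h\beta_j}{3}\cdot\frac hb=(1+o(1))\frac{b^2Q}{3}.$$
Therefore $B(\kappa)\ge(\frac23+o(1))b^2Q$. Since $\kappa-q=(2b/h)(1+o(1))$, inequality (1) gives $L(b)\ge(1+o(1))\ell^*$.

Suppose $\Sigma=0$. There are then no outward intervals. Take $\kappa=1+Cb$, with $C>C_0$ large enough that $\kappa>q$. Lemma 2 gives $B(\kappa)\ge b^2Q-O(b^3)$. Since $\kappa-q=O(b)$, inequality (1) gives $L(b)\ge cb$.

In both cases $L(b)>b^2Q$ for small $b$. Together with $v_S\le qv_R<0$, this proves $v\ll(0,-b^2Q)$.

**Upper bound for $\Sigma>0$.** For $\mu\in[1,2]$, let $a(m)$ be the projection of $p(m)$ onto
$$[\,p(0)+\mu h\beta_0,\ p(1)-\mu h\beta_1\,].$$
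With $t=0$ this is a simple scheme. Denote the players' losses by $\ell_S(\mu)$ and $\ell_R(\mu)$. Integrating near the endpoints gives, uniformly in $\mu$,
$$\ell_S(\mu)=Ey^2=\mu^3\ell^*(1+o(1)),$$
$$\ell_R(\mu)-\ell_S(\mu)=b^2Q-2bE[\beta y]=b^2Q\,(1-\mu^2+o(1)). \tag{6}$$

Let $S_N$ be the Sender's least loss from a menu of $N$ actions. It is the minimum of $E\operatorname{Var}(p(\theta)\mid\text{cell})$ over $N$-cell partitions. Let $S_N^0$ be the same minimum for $\theta$ itself. Since $p'=1+O(b)$, we have $S_N=S_N^0(1+O(b))$ uniformly in $N$.

Zador's theorem (Graf and Luschgy 2000, Theorem 6.2) states that, for a bounded real random variable with density $f$,
$$N^2S^0_N\to\tfrac1{12}\Big(\int f^{1/3}\Big)^3 .$$
Fix $\mu_0\in(1,2)$. We can therefore choose $N=N(b)$ with $S_N=\mu_0^3\ell^*(1+o(1))$. By continuity, choose $\mu=\mu_0+o(1)$ with $\ell_S(\mu)=S_N+b^3$.

Take an optimal menu and discard any action used with probability zero. The Sender's choices from it leave residual variance
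$$D=S_N(1+O(b))=S_N+O(b^{5/2}).$$
By (6), $D>\max\{\ell_R(\mu),b^2Q\}$ for small $b$. Fix such a $b$, and choose $\zeta>0$ with $D-\zeta>\max\{\ell_R(\mu),b^2Q\}$.

Let $g$ be the Receiver's gain function under this menu. Attach the transfers $t=-(g+\zeta)/K$ to its actions, and let the Sender best respond. As $K\to\infty$, her cutoffs converge to the original ones. So for large $K$ the Receiver's new gains are below $g+\zeta=-Kt$. Thus (R) holds for
$$v^K=(u_S+Et,\ u_R-K\,Et),\qquad\text{and}\qquad v^K\to(-S_N,\,-D+\zeta).$$

For large $K$, the simple scheme $a=p$, $t=0$ has payoff $(0,-b^2Q)\gg v^K$. The interval scheme has $u_R=-\ell_R(\mu)>v^K_R$ and $EU=-S_N-b^3<v_S^K$. By Lemmas 3 and 4, $v^K$ is WRP for patient players. The Receiver's loss is below $D=\mu_0^3\ell^*(1+o(1))$. Let $\mu_0\downarrow1$. ∎

### A.5 Proof of Proposition 2

Here $f=\beta=q=1$ and $\gamma=0$. In Lemma 2 we may choose $G$ directly, subject to $G(0)=G(1)=\kappa b$, and then $\nu=1+G'$.

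**Step 1: two-piece rules.** For $0\le d\le b$ and $d<x\le1$, let the action rise linearly from $0$ to $x$ on $[0,x-d]$ and stay at $x$ afterwards. Use the transfer (2). With $z=x-d$, we have $Ea=x-xz/2$ and $Et=bxz-\frac23xdz$. Hence
$$\ell=\tfrac13\big(xd^2+(1-x)^3\big),\qquad \Delta=b(2x-1)-\tfrac23xd(x-d)-b^2. \tag{7}$$
If $z\le\kappa b$, rule (3) has this shape, with $d=z/\kappa$ and $x=(\kappa+1)d$.

**Step 2: optimality.** Let $\kappa>1$ and $z\in[0,1)$. For rule (3), $y=(b-\theta/\kappa)_+$ on $[0,z]$. On $[z,1]$, $y=y_0+\theta-z$, where $y_0=y(z)$. Define
$$G=\kappa y\ \text{ on }[0,z],\qquad G=\frac{\kappa-1}2\,y+\frac{\kappa+1}2\,\frac{y_0^2}{y}\ \text{ on }(z,1].$$
This function is Lipschitz and $G(0)=\kappa b$. The multiplier $\nu$ is as follows.

- On $[0,\min\{z,\kappa b\})$, $\nu=0$. This is the only region where $t$ can be positive.
- On $(\kappa b,z)$, $\nu=1$ and $y=0$.
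- On $(z,1]$, $\nu=\frac{\kappa+1}{2}(1-y_0^2/y^2)\in[0,\kappa)$.

In each region $\nu T=0$ and $(\kappa-\nu)y=G$. By Lemma 2, the rule attains $B(\kappa)$ provided that $G(1)=\kappa b$.

Write $y_1=y(1)$. When $z\le\kappa b$, expansion gives
$$2y_1\big(G(1)-\kappa b\big)=xd+(\kappa-1)(1-x)^2-2b. \tag{8}$$
Note also that $G(1)<\kappa y_1$. So $G(1)=\kappa b$ implies $y_1>b$, that is, $a(1)<1$.

**Step 3: choosing $z$ and $\kappa$.** Let $b\le1/4$ and $\kappa\ge1+2b$. Put $\varrho=y_0/y_1<1$. The derivative of $G(1)$ in $z$ is
$$-\frac{\kappa+1}{2\kappa}(1-\varrho)\big(\kappa-1+(\kappa+1)\varrho\big)\ \text{ for }z<\kappa b,\qquad -\frac{\kappa-1}{2}\ \text{ for }z>\kappa b .$$
Both expressions are negative. By (8), $G(1)\ge\kappa b$ at $z=0$. As $z\to1$, $G(1)\to(\kappa b-1)_+<\kappa b$. So $G(1)=\kappa b$ has a unique solution $z(\kappa)$, and it is continuous in $\kappa$.

At $\kappa=1+2b$ we have $z=0$, so $\Delta=-b-b^2<0$. As $\kappa\to\infty$, we have $d\to0$, and (8) forces $x\to1$. Then $\Delta\to b-b^2>0$. Hence $\Delta=0$ for some $\kappa$.

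Since $EU+\kappa\ell=\Delta+(\kappa-1)\ell$, the corresponding rule attains $\Lambda(b)$, and $B(\kappa)=(\kappa-1)\Lambda(b)$. Lemma 1 then gives $v_S\le v_R\le-\Lambda(b)$ for every WRP payoff.

Moreover, for any two-piece rule with $x=(\kappa+1)d$ at which (8) vanishes,
$$\Lambda(b)\ge\frac{B(\kappa)}{\kappa-1}=\ell+\frac{\Delta}{\kappa-1}. \tag{9}$$

**Step 4: the threshold.** Let $I=\{b\in(0,1/4]:\Lambda(b)\le b^2/4\}$.

Suppose the optimal rule has $z\ge\kappa b$. The Receiver's average loss is then $b^2/3$ on the first piece and $b^2$ on the second. On the third it is $(b^2+be+e^2)/3\ge b^2/4$, where $e=a(1)-1$. So $\Lambda(b)>b^2/4$.

Therefore $b\in I$ if and only if some two-piece rule satisfies (4). The first inequality in (4) forces $x>0.6$. Writing $d=eb$ with $e\in[0,1]$, the system becomes
$$xe^2+\frac{(1-x)^3}{b^2}\le\frac34,\qquad 2x-1-b-\frac23xe(x-eb)\le0 .$$
Both left-hand sides are nonincreasing in $b$. By compactness in $(x,e)$, the set $I$ is closed in $(0,1/4]$.

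At $b=0.236$, the pair $(x,d)=(0.68,0.115)$ satisfies (4). The two inequalities read $0.041761\le0.041772$ and $0.05550\ldots\le0.055696$.

For lower bounds we use (9). In each row below, $d=x/(\kappa+1)$ and (8) vanishes exactly.

| $\kappa$ | $x$ | $b$ | $\ell$ | $\Delta$ | bound (9) |
|---|---|---|---|---|---|
| 5 | 0.687 | 0.23526875 | 0.013223… | 0.002616… | 0.013877… |
| 4 | 0.7 | 0.184 | 0.013573… | 0.003157… | 0.014625… |

In the first row, $b^2/4=0.013837\ldots$, so this $b$ is not in $I$. Thus $I=[b^*,1/4]$ with $0.235<b^*<0.236$, which proves part 1. The second row proves the first claim in part 4.

**Step 5: public randomization.** Let $b\le1/4$. The rule $(x,d)=(1/2,0)$ shows that $\Lambda(b)\le1/24$. Take any $L$ with $\max\{\Lambda(b),b^2/4\}<L<1/12$, and set $v=(-L-3\eta,-L-\eta)$ with $\eta>0$ small. Then $v(b/2)\gg v$.

Truncating the optimal rule moves $\ell$ continuously from $\Lambda(b)$ to $1/3$, so some truncation has $\ell=L$. That truncation lowers $Ea$ strictly and $Et$ weakly. Hence $\Delta<0$, and $EU<-L-3\eta$ for small $\eta$. This gives (S).

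For (R), the Sender babbles with probability $12(L+2\eta)$ and reveals the state otherwise. The Receiver plays $E[\theta\mid m]+b$. She best responds in both cases, $g=b^2$, and $-u_S=D=L+2\eta$. The constant transfer in the proof of Lemma 4 therefore gives (R).

Letting $\eta\to0$ and $L\downarrow\max\{\Lambda(b),b^2/4\}$ proves part 2 for $b\le1/4$. Larger biases are covered by the next step.

**Step 6: $b\ge1/4$ without public randomization.** For $e\in[0,1/12)$, split $[0,1]$ into consecutive cells of lengths $\frac13-4e$, $\frac13$ and $\frac13+4e$. Let the Receiver play the midpoint of the reported cell plus $b-e$.

Each boundary type is indifferent between the adjacent actions, so the Sender best responds without transfers. The gain $g=(b-e)^2$ is constant, and
$$D=\frac1{108}+\frac{8e^2}{3},\qquad -u_S=D+e^2=\frac{11D}{8}-\frac1{288}.$$
By Lemmas 3 and 4, applied to $v(c)-(\eta,\eta)$, we have $v(c)\in\mathcal W$ whenever
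$$\tfrac1{108}<c^2<\tfrac1{36},\qquad \tfrac{11}{8}c^2-\tfrac1{288}<(b-c)^2, \tag{10}$$
and some two-piece rule has $\ell<c^2$ and $\ell-\Delta>(b-c)^2$.

For $b=\frac14+\tau$ with $0\le\tau\le0.03$, take $c=0.12+\tau/3$ and $(x,d)=(0.67,0.1)$. The first condition in (10) is immediate. The second holds at $\tau=0$, where it reads $0.01632\ldots<0.0169$, and its right side grows faster in $\tau$ than its left. By (7), $\ell=0.01421\ldots<c^2$, and
$$\ell-\Delta-(b-c)^2>0.00027-\tfrac{\tau}{75}+\tfrac59\tau^2>0 .$$

For $b\ge0.28$, take $c=0.131$ and $(x,d)=(0.63,0)$. Condition (10) holds because $0.02012\ldots<0.149^2$. By (7), $\ell=0.01688\ldots<c^2$, and
$$\ell-\Delta-(b-c)^2>0.002\,b-0.00028>0 .$$

This proves part 3. At $b=1/4$ we have $c^2=0.0144$, which completes part 4. ∎

### A.6 Proof of Proposition 3

Given a continuous action rule $a$, pay nothing when there is no audit. When an audit reveals $\theta$, pay
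$$t(m,\theta)=\frac1\alpha\Big(\max_{m'}u_S(a(m'),\theta)-u_S(a(m),\theta)\Big)\ge0 .$$
Every message is then optimal, and $t$ depends continuously on $a$.

Choose $x\in(0,1)$ with $E(\theta-x)_+^2=b^2/4$. This is possible because $b^2/4<V<E\theta^2$. Put $a_\lambda(m)=\min\{m,\lambda x\}$ for $\lambda\le1$, and interpolate linearly to $a_2(m)=m+b/2$.

Then $u_R^0=-E\theta^2$, $u_R^1=-b^2/4$ and $u^2=v(b/2)$. For $\lambda\le1$,
$$EU=-E(\theta+b-\lambda x)_+^2\le-E(\theta+b-x)_+^2<-b^2/4 .$$
So (S) holds for $v=v(b/2)-(3\eta,\eta)$ when $\eta>0$ is small.

For (R), use KK's lower-pooling punishment. The Sender pools an initial interval and reveals all other states, and the Receiver plays $E[\theta\mid m]+b$. Choose the interval so that $D=b^2/4+2\eta$. Then $u_S=-D$ and $g=b^2$.

Let $t=-\eta$, less a large penalty if an audit shows that the message was not the prescribed one. The penalty makes the prescribed message optimal and is never incurred on the path. Condition (R) holds with $K=(b^2+\eta)/\eta$. Apply Lemma 3 and let $\eta\to0$. ∎
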